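\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\Topt}{T_{\mathrm{opt}}}
\newcommand{\Tunif}{T_{\mathrm{unif}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ann}{\mathsf{a}}

\title{Minimal null control time of one-dimensional $2\times2$ hyperbolic systems with time-analytic internal coupling and no boundary coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
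\maketitle

\begin{abstract}
Hu and Olive computed the minimal null control time of one-dimensional $2\times2$ linear hyperbolic systems without boundary coupling by means of the Titchmarsh convolution theorem. We ask what happens when the internal coupling depends on time, the speeds being independent of time. Their formula remains true for couplings that are analytic in time and only bounded in space. It fails for $C^\infty$ couplings, which can make the system controllable earlier. The main step is a substitute for the Titchmarsh theorem for Volterra kernels that are analytic in time. Its proof combines a dimension count with a maximum principle for the Toda equations.
\end{abstract}

\noindent\textbf{AMS Subject Classifications.} 35L40, 93B05, 93D15, 45D05

\section{Introduction and main results}

\subsection{Problem description}

This article concerns the shortest time in which the following non-autonomous system can be brought to rest:
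\begin{equation}\label{syst}
\begin{dcases}
\partial_t y_1+\lambda_1(x)\partial_x y_1=a(t,x)y_1+b(t,x)y_2,\\
\partial_t y_2+\lambda_2(x)\partial_x y_2=c(t,x)y_1+d(t,x)y_2,\\
y_1(t,1)=u(t),\qquad y_2(t,0)=0,\\
y(0,x)=y^0(x),
\end{dcases}
\qquad t>0,\ x\in(0,1).
\end{equation}
Here $y=(y_1,y_2)$ is the state and $u$ is the control. The speeds $\lambda_1<0<\lambda_2$ are Lipschitz on $[0,1]$, and $a,b,c,d\in L^\infty_\loc(\R\times[0,1])$ are real. Time-dependent couplings appear, for instance, when a semilinear system is linearized around a trajectory that is not stationary.

Solutions are understood along the characteristics. The usual fixed point argument (see e.g. \cite[Appendix A]{CHOS21}) gives a unique solution $y\in C^0([0,+\infty);L^2(0,1)^2)$ for all $y^0\in L^2(0,1)^2$ and $u\in L^2_\loc([0,+\infty))$, with locally square integrable traces at $x=0,1$. It also applies to feedback laws
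\begin{equation}\label{feedback}
u(t)=\int_0^1\big(f_1(t,\xi)y_1(t,\xi)+f_2(t,\xi)y_2(t,\xi)\big)\,d\xi,
\qquad f_1,f_2\in L^\infty_\loc(\R\times[0,1]).
\end{equation}

\begin{definition}
The system \eqref{syst} is \textbf{null controllable in time $T$} if each $y^0$ admits a control $u$ for which $y(T,\cdot)=0$. It is \textbf{finite-time stabilizable with settling time $T$} if a single feedback law \eqref{feedback} gives $y(T,\cdot)=0$ for all $y^0$.
\end{definition}

Following \cite{HO21}, we set
\[
\phi_i(x)=\int_0^x\frac{d\xi}{|\lambda_i(\xi)|},\qquad T_i=\phi_i(1),\qquad
\Topt=\max\{T_1,T_2\},\qquad \Tunif=T_1+T_2.
\]

For time-independent coefficients, Hu and Olive \cite{HO21} proved that the minimal time is determined by the largest interval $(0,\ell)$ on which $c$ vanishes. This has a simple interpretation. A wave of the first component is first reflected into the second one wherever $c\neq0$, the last such reflection takes place at $x=\ell$, and one has to wait for it to leave the domain. The difficulty is to show that no control can cancel this reflection. The argument of \cite{HO21} uses invariance under time translations, although the interpretation does not. Our question is whether the result itself depends on this invariance.

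\subsection{Literature}

For autonomous systems, the search for the minimal control time goes back to Russell \cite{Rus78}. Weck \cite{Wec82} solved the problem without internal coupling, and Coron and Nguyen \cite{CN19,CN21} obtained upper bounds valid for every internal coupling. The $2\times2$ case was settled in \cite{CVKB13} when $y_2(t,0)=qy_1(t,0)$ with $q\ne0$, and in \cite{HO21} when $q=0$. Larger systems were then studied in \cite{HO22,HO25,HO26a,HOX26}; see the survey \cite{HO26b}.

Two works on time-dependent coefficients are close to ours. Coron, Hu, Olive and Shang \cite{CHOS21} extended the backstepping method to this setting and obtained finite-time stabilization. Coron and Nguyen \cite{CN26} showed that the upper bound of \cite{CN19,CN21} can fail for smooth time-dependent couplings, and that it persists for couplings that are analytic in time. For the system \eqref{syst}, the time given by both works is $\Tunif$. They do not decide whether a given system can be controlled earlier.

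Our distinction between analytic and smooth dependence is inspired by \cite{CN26}, but it concerns the opposite inequality. In \cite{CN26}, smooth time dependence slows the control down. Here it speeds it up, and analyticity is used for the lower bound. We know of no earlier characterization of the minimal time of \eqref{syst} for a general class of time-dependent couplings.

\subsection{Main results and comments}

\begin{definition}
Let $L>0$ and let $f:\R\times(0,L)\to\R$ be measurable.
\begin{itemize}
\item We denote by $\ell(f)$ the largest $\ell\in[0,L]$ such that $f=0$ a.e. in $\R\times(0,\ell)$.
\item We call $f$ \textbf{analytic in time} if every compact interval has a complex neighborhood $\Omega$ such that $f$ extends to a bounded measurable function on $\Omega\times(0,L)$ that is holomorphic in its first variable.
\end{itemize}
\end{definition}

No regularity in the second variable is required. In particular, every bounded function of $x$ alone is analytic in time.

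\begin{theorem}\label{main}
Assume that $a,b,c,d$ are analytic in time, and let $T>0$.
\begin{enumerate}[(i)]
\item If \eqref{syst} is null controllable in time $T$, then
\begin{equation}\label{time}
T\ge\max\left\{\Topt,\ \int_{\ell(c)}^1\left(\frac1{-\lambda_1(\xi)}+\frac1{\lambda_2(\xi)}\right)d\xi\right\}.
\end{equation}
\item If \eqref{time} holds, then \eqref{syst} is finite-time stabilizable with settling time $T$.
\end{enumerate}
\end{theorem}

The second item does not use analyticity. The first one is false without it, even when $c$ is positive inside the domain, in which case the right-hand side of \eqref{time} is $\Tunif$.

\begin{theorem}\label{smooth}
Let $T_0\in[\Topt,\Tunif]$ with $T_0>T_1$, and let $a=b=d=0$. There is a bounded continuous function $c$, of class $C^\infty$ in time and positive on $\R\times(0,1]$, such that \eqref{syst} is null controllable in time $T$ if and only if $T\ge T_0$. If the speeds are $C^\infty$, then $c\in C^\infty(\R\times[0,1])$.
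\end{theorem}

\begin{remark}
Theorem \ref{main} contains the characterization of the minimal time in \cite{HO21}. There $\ell(c)$ is truncated at the point where the integral in \eqref{time} equals $T_1$, which does not change the maximum. The theorem also shows that, in the analytic case, the minimal time does not depend on the instant at which the control starts.
\end{remark}

\begin{remark}
The coupling in Theorem \ref{smooth} is explicit, see \eqref{example}, and its time dependence can be taken in any Gevrey class of order greater than one. By \cite{HO21}, each of the frozen couplings $c(t_0,\cdot)$ has minimal time $\Tunif$. The gain is therefore due to the time variation alone.
\end{remark}

Section \ref{sec red} turns null controllability into a statement about a Volterra equation of the first kind. Section \ref{sec volt}, the core of the article, studies this equation. Theorems \ref{main} and \ref{smooth} are proved in Section \ref{sec proof}, and Section \ref{sec open} lists some remaining questions.

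\section{Reduction to a Volterra equation}\label{sec red}

We begin by eliminating $a$ and $d$. Set
\[
A_1(t,x)=\int_0^x\frac{a(t+\phi_1(x)-\phi_1(\xi),\xi)}{\lambda_1(\xi)}\,d\xi,\qquad
A_2(t,x)=\int_0^x\frac{d(t-\phi_2(x)+\phi_2(\xi),\xi)}{\lambda_2(\xi)}\,d\xi .
\]
The unknowns $e^{-A_i}y_i$ solve a system \eqref{syst} with coefficients $0$, $be^{A_2-A_1}$, $ce^{A_1-A_2}$, $0$. This change preserves analyticity in time, the number $\ell(c)$ and both control properties. From now on, $a=d=0$.

Let $S=\Tunif$. The characteristic coordinates
\[
r=t+\phi_1(x),\qquad s=t-\phi_2(x)
\]
map $\R\times[0,1]$ onto the strip $\Sigma=\{0\le r-s\le S\}$. Writing $\hat y(r,s)=y(t,x)$, the equations become
\begin{equation}\label{null}
\partial_s\hat y_1=\beta\hat y_2,\qquad \partial_r\hat y_2=\gamma\hat y_1,
\qquad\text{where}\quad
\beta=\frac{\lambda_2\,b}{\lambda_2-\lambda_1},\quad
\gamma=\frac{-\lambda_1\,c}{\lambda_2-\lambda_1}.
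\end{equation}
We set
\[
\theta_0=\phi_1(\ell(c))+\phi_2(\ell(c)).
\]
Then the integral in \eqref{time} is $S-\theta_0$, and we may assume that $\gamma(r,s)=0$ whenever $r-s<\theta_0$. In terms of the trace $h(t)=y_1(t,0)$, integration of \eqref{null} gives
\begin{equation}\label{side}
\hat y_1(r,s)=h(r)-\int_s^r(\beta\hat y_2)(r,s')\,ds',\qquad
\hat y_2(r,s)=\int_s^r(\gamma\hat y_1)(r',s)\,dr'.
\end{equation}
For a solution of \eqref{syst}, the first identity holds where $t\ge0$ and the second one where $s\ge0$. As in \cite{Li10}, we regard \eqref{side} as an evolution in $x$ with datum $h$.

\begin{lemma}\label{kernel}
There is a locally bounded function $G(r,s,\sigma)$, defined for $s\le\sigma\le r\le s+S$, with the following properties.
\begin{enumerate}[(i)]
\item For $h\in L^2_\loc(\R)$, the equations \eqref{side} have a unique locally square integrable solution in $\Sigma$, and also in $\Sigma\cap\{s\ge0\}$. It satisfies
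\begin{equation}\label{repr}
\hat y_2(r,s)=\int_s^rG(r,s,\sigma)h(\sigma)\,d\sigma.
\end{equation}
\item We have $G=0$ for $\sigma-s<\theta_0$. Moreover, $\ell(g)=\theta_0$, where
\[
g(\sigma,\theta)=G(\sigma-\theta+S,\sigma-\theta,\sigma),\qquad \sigma\in\R,\ \theta\in(0,S).
\]
\item If $b$ and $c$ are analytic in time, then so is $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Eliminating $\hat y_1$ gives a Volterra equation of the second kind for $\hat y_2$, whose solution is unique by Gronwall's lemma. Successive approximations give \eqref{repr} with $G=\sum_{j\ge0}G_j$, where
\[
G_0(r,s,\sigma)=\gamma(\sigma,s),\qquad
G_{j+1}(r,s,\sigma)=-\int_\sigma^r\!\!\int_s^\sigma\gamma(r',s)\beta(r',s')G_j(r',s',\sigma)\,ds'\,dr'.
\]
If $M$ is a local bound for $|\beta|$ and $|\gamma|$, then by induction
\begin{equation}\label{Gj}
|G_j(r,s,\sigma)|\le\frac{M^{2j}(r-\sigma)^jS^{j-1}}{j!}\int_s^\sigma|\gamma(\sigma,s')|\,ds',\qquad j\ge1.
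\end{equation}
Hence the series converges locally uniformly, and its sum vanishes for $\sigma-s<\theta_0$. In particular $\ell(g)\ge\theta_0$. Conversely, for a.e. $\sigma$, the estimate \eqref{Gj} with $r=s+S$ gives
\[
|\gamma(\sigma,s)|\le C_\sigma\int_s^\sigma|\gamma(\sigma,s')|\,ds'\quad\text{for a.e. }s\in(\sigma-\ell(g),\sigma).
\]
By Gronwall's lemma $\gamma(\sigma,\cdot)$ vanishes on this interval, so that $\ell(g)\le\theta_0$.

Finally, $g(t,\theta)$ is the value at $(S-\theta,-\theta,0)$ of the kernel built from the translates $b(\cdot+t,\cdot)$ and $c(\cdot+t,\cdot)$. If $b,c$ are analytic in time, we can let $t$ vary in a complex neighborhood of any compact interval. Each term of the series is then holomorphic in $t$, and \eqref{Gj} holds uniformly. This proves (iii).
\end{proof}

\begin{lemma}\label{necessary}
If \eqref{syst} is null controllable in time $T$, then $T\ge\Topt$, and every $h^0\in L^2(0,T_1)$ has an extension $h\in L^2(0,T)$ such that
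\begin{equation}\label{nc}
\int_s^Tg(\sigma,\sigma-s)h(\sigma)\,d\sigma=0\quad\text{for a.e. }s\in(T-T_2,T).
\end{equation}
\end{lemma}

\begin{proof}
Extend $h^0$ by zero and solve \eqref{side} in $\Sigma$ with this datum. The functions $\hat y_2$ and $\hat y_1-h^0(r)$ are locally bounded, so the value $y^0$ of this solution at $t=0$ belongs to $L^2(0,1)^2$. The control has no influence on the region $r<T_1$. Every solution of \eqref{syst} starting from $y^0$ therefore has a trace $h$ equal to $h^0$ on $(0,T_1)$. Choose a null control and extend it by zero after $T$. Then $y=0$ for $t\ge T$, and so $h=0$ on $(T,+\infty)$. Since $h^0$ is arbitrary, $T\ge T_1$.

To see that $T\ge T_2$ we argue as in \cite[Lemma 3.3]{HO21}. For any solution, the first identity in \eqref{side} bounds $|\hat y_1(r,s)|$, for $0\le t\le T$, by an integrable function of $r$ alone. Suppose that $T<T_2$ and $y(T,\cdot)=0$. Integrating $\partial_r\hat y_2=\gamma\hat y_1$ from $t=0$ to $t=T$ shows that $y_2^0$ is essentially bounded near $x=0$. This is not true of all initial data.

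Thus $T\geq T_2$, and \eqref{nc} is the identity \eqref{repr} at $r=s+S$, combined with $y_2(t,1)=0$ for $t>T$.
\end{proof}

\section{Study of the Volterra equation}\label{sec volt}

We now consider
\begin{equation}\label{volt}
\int_0^\tau k(t,\tau-t)\,\alpha(t)\,dt=0\quad\text{for a.e. }\tau\in(0,L).
\end{equation}
If $k$ does not depend on its first variable and $\ell(k)=0$, then the Titchmarsh theorem \cite[Theorem VII]{Tit26} says that $\alpha=0$ is the only integrable solution. This is already false for polynomial kernels, as $k(t,x)=x-t$ and $\alpha=1$ show. What remains true is that the solutions cannot be prescribed on an interval.

\begin{theorem}\label{thm volt}
Let $0\le L_0<L$, and let $k:\R\times(0,L)\to\R$ be analytic in time with $\ell(k)=0$. Then some function in $C_c^\infty(L_0,L)$ is not the restriction to $(L_0,L)$ of any solution $\alpha\in L^2(0,L)$ of \eqref{volt}.
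\end{theorem}

Since $k$ is real, we may work with complex-valued functions. After increasing $L_0$ and rescaling, we assume that
\[
0<L_0<2<L,\qquad \int_0^L|k(t,x)|\,dx\le\frac12\quad(t\in\Omega),
\]
where $\Omega$ is a connected complex neighborhood of $[0,L]$ on which $k$ is bounded.

Throughout this section $n$ is a large integer. The letter $C$ denotes positive constants independent of $n$, and $\eps_n$ denotes quantities of the form $Ce^{-n/C}$. Both may change from line to line. We write $\norm{\cdot}$ for the $L^2$ norm, or the associated operator norm, and $\norm{\cdot}_I$ for the norm of $L^2(I)$. For $\nu\ge0$ we define a bounded operator on $L^2(\R)$ by
\[
(P_\nu\psi)(t)=\mathbf 1_{(0,L)}(t)\int_0^Lk(t,x)e^{-\nu nx}\psi(t+x)\,dx .
\]
Theorem \ref{thm volt} follows from the next two propositions.

\begin{proposition}\label{propA}
Assume that every function in $C_c^\infty(L_0,L)$ is the restriction of a solution of \eqref{volt}. Then there are $\nu,\kappa>0$, a compact interval $I\subset(0,L)$ and, for all large $n$, finite-dimensional spaces $U_n\subset H^1(\R)$ such that $\dim U_n\ge\kappa n$ and
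\begin{equation}\label{Un}
\norm{P_\nu\psi}\le\eps_n\norm\psi,\qquad
\norm\psi_I^2\ge\kappa\norm\psi^2,\qquad
\norm{\psi'}\le Cn\norm\psi\qquad(\psi\in U_n).
\end{equation}
\end{proposition}

\begin{proposition}\label{propB}
If such spaces $U_n$ exist, then $\ell(k)>0$.
\end{proposition}

In other words, too many solutions would force $P_\nu$ to be exponentially small on a positive proportion of the functions of frequency $O(n)$, and this only happens when $k$ vanishes near $x=0$. Since $k$ may be arbitrarily flat at $x=0$, no ellipticity is available for the second step. We use determinants instead.

\subsection{Proof of Proposition \ref{propA}}

The proof uses weighted polynomials. Their localization properties are classical (see e.g. \cite{ST97}), and we derive those that we need from the identities for Laguerre polynomials in \cite[Section 5.1]{Sze75}.

\begin{enumerate}[1),wide]
\item Fix $L_0<L_1<2<L_2<L$ and a nonnegative $\chi\in C_c^\infty(L_0,L)$ with $\chi=1$ on $[L_1,L_2]$. For $F\in C^\infty([0,L])$, let $\alpha_F$ be the solution of \eqref{volt} of least norm among those equal to $\chi F$ on $(L_0,L)$. The map $F\mapsto\alpha_F$ is linear and has a closed graph. Hence, for some integer $p$,
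\begin{equation}\label{graph}
\norm{\alpha_F}\le C\norm F_{H^p(0,L)}.
\end{equation}
If $\alpha$ solves \eqref{volt} and $\varphi$ vanishes on $(L,+\infty)$, then $\int_0^L\alpha\,P_0\varphi=0$ by Fubini's theorem. For a general $\varphi\in L^2(0,+\infty)$ this gives
\begin{equation}\label{dual}
\left|\int_0^L\alpha\,P_0\varphi\,dt\right|\le C\norm\alpha\,\norm\varphi_{(L,+\infty)}.
\end{equation}

\item Let $V_j\subset L^2(0,+\infty)$ be the space of functions $q(t)e^{-nt}$, with $q$ a polynomial of degree less than $j$. If $\mathcal L_i$ are the Laguerre polynomials, then the functions $e_i=(-1)^i\sqrt{2n}\,\mathcal L_i(2nt)e^{-nt}$, $i<j$, form an orthonormal basis of $V_j$, and
\begin{equation}\label{rec}
2nt\,e_i=(i+1)e_{i+1}+(2i+1)e_i+ie_{i-1}.
\end{equation}
Thus $\norm{tF}\le(2j/n)\norm F$ on $V_j$. For $F\in V_n$ it follows that
\[
\norm F_{(L_2,+\infty)}\le L_2^{-j}\norm{t^jF}\le\left(\frac{2(n+j)}{nL_2}\right)^j\norm F.
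\]
We take $j$ equal to a small fraction of $n$. In addition, $\mathcal L_i'=-\sum_{l<i}\mathcal L_l$, so the matrix of $d/dt$ in the basis $(e_i)$ has entries bounded by $2n$. Therefore
\begin{equation}\label{tail}
\norm F_{(L_2,+\infty)}\le\eps_n\norm F,\qquad \norm{F'}\le2n^2\norm F\qquad(F\in V_n).
\end{equation}

\item We construct a large subspace of $V_n$ whose elements are exponentially small on $(0,L_0)$. Let $\eta>0$ be small and let $J$ be a large integer, both independent of $n$. Place in $[(1-2\eta)n,(1-\eta)n)$ as many blocks $\mathcal B$ of $J$ consecutive integers as possible, leaving two integers between successive blocks. For large $n$ there are at least $3D$ blocks, where
\[
D=\left\lfloor\frac{\eta n}{4(J+2)}\right\rfloor.
\]
Let $f_{\mathcal B}=\sum_{i\in\mathcal B}e_i$. By \eqref{rec}, the function $(t-2)f_{\mathcal B}$ has at most $J+2$ nonzero coefficients. Four of them are bounded by $2$ and the others by $4\eta$. Different blocks give orthogonal functions. So every $f$ in the span of the $f_{\mathcal B}$ satisfies
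\[
\norm{(t-2)f}^2\le16(\eta^2+J^{-1})\norm f^2.
\]
We fix $\eta$ and $J$ so that this implies $\norm f_{(L_1,L_2)}\ge\norm f/2$.

Let $\mathcal Z\subset V_n$ be the space of the functions $F=t^Df$, with $f$ in this span. Then $\dim\mathcal Z\ge3D$. Moreover, $\norm F_{(L_1,L_2)}\ge L_1^D\norm f/2$, while $\norm F_{(0,L_i)}\le L_i^D\norm f$ for $i=0,1$. Together with \eqref{tail}, this gives for large $n$
\begin{equation}\label{Z}
\norm F\le3\norm F_{(L_1,L_2)},\qquad \norm F_{(0,L_0)}\le\eps_n\norm F\qquad(F\in\mathcal Z).
\end{equation}

\item Let $k_D(\cdot,x)$ be the Chebyshev series of $k(\cdot,x)$ on $[0,L]$, truncated at degree $D$. By analyticity, $|k-k_D|\le\eps_n$ on $[0,L]\times(0,L)$. The operator
\[
(\tilde P\varphi)(t)=\int_0^Lk_D(t,x)\varphi(t+x)\,dx,\qquad t>0,
\]
maps $V_n$ into $V_{n+D}$, where $\mathcal Z$ has codimension at most $n-2D$. Hence
\[
\mathcal U=\{\varphi\in t^DV_{n-D}\mid\tilde P\varphi\in\mathcal Z\}
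\]
has dimension at least $D$.

Let $\varphi\in\mathcal U$, $F=\tilde P\varphi$ and $\alpha=\alpha_{\bar F}$. We have $\norm{P_0\varphi-F}_{(0,L)}\le\eps_n\norm\varphi$, and $\norm\alpha\le Cn^{2p}\norm F$ by \eqref{graph} and \eqref{tail}. Using \eqref{dual}, \eqref{tail} and \eqref{Z}, we find
\[
\frac19\norm F^2\le\int_{L_0}^L\alpha F\,dt
\le\left|\int_0^L\alpha F\,dt\right|+\norm\alpha\,\norm F_{(0,L_0)}
\le\eps_n\norm F\,(\norm\varphi+\norm F).
\]
For large $n$ this gives $\norm F\le\eps_n\norm\varphi$, and therefore
\begin{equation}\label{small}
\norm{P_0\varphi}\le\eps_n\norm\varphi\qquad(\varphi\in\mathcal U).
\end{equation}

\item Choose $\nu\in(0,1)$ so small that $2/(1-\nu)<L$ and that the factor $\eps_n$ in \eqref{small} remains exponentially small after multiplication by $e^{\nu nL}$. Let $U_n$ consist of the functions $\psi=e^{\nu nt}\varphi$, $\varphi\in\mathcal U$, extended by zero for $t<0$. Since $P_\nu\psi=e^{\nu nt}P_0\varphi$ and $\norm\psi\ge\norm\varphi$, the first estimate in \eqref{Un} holds.

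Set $\mu=(1-\nu)n$ and let $j\ge1$. The functions $t^j\mathcal L_i^{(2j)}(2\mu t)e^{-\mu t}$, $i\geq 0$, are orthogonal eigenfunctions of $-\partial_t\,t\,\partial_t+\mu^2t+j^2/t$, with eigenvalues $\mu(2i+2j+1)$. Consequently, if $f=qe^{-\mu t}$ with $\deg q<n$ and $q$ divisible by $t^j$, then
\[
\int_0^{+\infty}\left(t|f'|^2+\mu^2t|f|^2+\frac{j^2}t|f|^2\right)dt\le2n\mu\norm f^2.
\]
Let $\psi\in U_n$ have norm one. Taking $(f,j)=(\psi,D)$ and then $(f,j)=(\psi',D-1)$, we obtain
\[
\int t|\psi|^2\le\frac2{1-\nu}<L,\qquad
\int\frac{|\psi|^2}t\le C,\qquad
\int t|\psi'|^2\le2n^2,\qquad
\int\frac{|\psi'|^2}t\le C\norm{\psi'}^2.
\]
By Markov's inequality, the first two bounds leave a fixed fraction of the mass of $|\psi|^2$ in a fixed compact interval $I\subset(0,L)$. By the Cauchy--Schwarz inequality, the last two give $\norm{\psi'}^4\le Cn^2\norm{\psi'}^2$. The proposition follows for $\kappa$ small enough. \qed
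\end{enumerate}

\subsection{A lower bound for determinants}

We use the standard operators of the harmonic oscillator (see e.g. \cite[Chapter 1]{Fol89}):
\[
X=t,\qquad Y=\frac1{in}\partial_t,\qquad \ann=\sqrt{n/2}\,(X+iY),\qquad[X,Y]=\frac in,\qquad[\ann,\ann^*]=1.
\]
The Hermite functions $H_0=(n/\pi)^{1/4}e^{-nt^2/2}$ and $H_j=(\ann^*)^jH_0/\sqrt{j!}$ form an orthonormal basis of $L^2(\R)$. Let $\Pi_m$ be the orthogonal projection onto the span of $H_0,\dots,H_{m-1}$. Then
\begin{equation}\label{band}
\Pi_mX=\Pi_mX\Pi_{m+1},\qquad\norm{\Pi_mX}\le\sqrt{2m/n},
\end{equation}
and the same holds for $Y$.

Given a polynomial $q(\zeta)=\sum q_{jl}\zeta_1^j\zeta_2^l$ on $\CC^2$, we set
\begin{equation}\label{Q}
Q(\zeta)=\sum q_{jl}(X+\zeta_1)^j(Y+\zeta_2)^l,\qquad
\Delta_m(\zeta)=\det\big(\Pi_mQ(\zeta)\Pi_m\big),\qquad\Delta_0=1.
\end{equation}
The determinant is taken on the range of $\Pi_m$, and it is a polynomial in $\zeta$. We write $B(\rho)$ for the closed Euclidean ball of $\CC^2$ with center $0$ and radius $\rho$.

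\begin{lemma}\label{toda}
Let $\rho>0$, $0<\omega\le1/4$ and $1\le m\le n\rho^2/4$. Assume that $|\Delta_j|\le1$ on $B(\rho)$ for all $j\le m$. Then
\[
\max_{B(\rho/2)}|\Delta_1|\ge e^{-\omega n\rho^2/4}
\quad\Longrightarrow\quad
\max_{B(\rho)}|\Delta_m|\ge e^{-\omega nm\rho^2}.
\]
\end{lemma}

The proof rests on the determinant solutions of the two-dimensional Toda equations, which go back to Darboux (see e.g. \cite[Chapter 3]{Hir04}). We evaluate these equations at an extremal point, in the manner of Ahlfors' proof of the Schwarz lemma \cite{Ahl38}.

\begin{proof}
\begin{enumerate}[1),wide]
\item We first show that, for $j\ge1$ and wherever $\Delta_j\ne0$,
\begin{equation}\label{todaeq}
\Delta_{j+1}\Delta_{j-1}=\Delta_j^2\left(1+\frac1{2nj}(\partial_1^2+\partial_2^2)\log\Delta_j\right).
\end{equation}
Write $Q(0)=\tilde q(\ann^*,\ann)$, where $\tilde q$ is a polynomial and all factors $\ann^*$ are placed on the left. Adding constants to $X$ and $Y$ preserves the commutation relation, so that
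\[
Q(\zeta)=\tilde q(\ann^*+z,\ann+w),\qquad z=\sqrt{n/2}\,(\zeta_1-i\zeta_2),\quad w=\sqrt{n/2}\,(\zeta_1+i\zeta_2).
\]
Identify $H_j$ with the monomial $Z^j/\sqrt{j!}$. Then $\ann^*=Z$ and $\ann=\partial_Z$. With $\Phi(z,w)=\tilde q(z,w)e^{zw}$ we have
\[
Q(\zeta)e^{ZW}=\tilde q(z+Z,w+W)e^{ZW}=e^{-zw}e^{-wZ}e^{-zW}\Phi(z+Z,w+W).
\]
Apply $\partial_Z^l\partial_W^{l'}$ at $Z=W=0$, for $0\le l,l'<j$, and take the determinant. On the left, the $(l,l')$ entry is $l!$ times the coefficient of $Z^l$ in $Q(\zeta)Z^{l'}$. On the right, the factors $e^{-wZ}$ and $e^{-zW}$ act by triangular matrices with unit diagonal. Thus
\[
\Delta_j\prod_{l<j}l!=e^{-jzw}\tau_j,\qquad
\tau_j=\det\big(\partial_z^l\partial_w^{l'}\Phi\big)_{0\le l,l'<j}.
\]
The Desnanot--Jacobi identity for the last two rows and columns of $\tau_{j+1}$ reads
\[
\tau_{j+1}\tau_{j-1}=\tau_j\,\partial_z\partial_w\tau_j-\partial_z\tau_j\,\partial_w\tau_j.
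\]
Since $\partial_z\partial_w=(\partial_1^2+\partial_2^2)/(2n)$, this is \eqref{todaeq}.

\item Set
\[
M_j=\max_{\zeta\in B(\rho)}|\Delta_j(\zeta)|\,e^{-\omega nj|\zeta|^2}.
\]
We prove by induction that
\begin{equation}\label{ratio}
M_j\ge e^{-\omega n\rho^2/2-4\omega(j-1)}M_{j-1},\qquad1\le j\le m.
\end{equation}
For $j=1$ this follows from the assumption on $\Delta_1$. Suppose that it holds up to some $j\le m$. Since $2(j-1)<n\rho^2/2$, we get
\begin{equation}\label{interior}
M_j\ge e^{-\omega nj\rho^2/2-2\omega j(j-1)}>e^{-\omega nj\rho^2}.
\end{equation}
As $|\Delta_j|\le1$, the maximum $M_j$ is attained at an interior point $\zeta^*$, and $\Delta_j(\zeta^*)\ne0$. At this point the second derivative of $\log|\Delta_j|-\omega nj|\zeta|^2$ in the direction $(e^{i\vartheta},0)$ is nonpositive:
\[
\operatorname{Re}\big(e^{2i\vartheta}\,\partial_1^2\log\Delta_j(\zeta^*)\big)\le2\omega nj\qquad(\vartheta\in\R).
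\]
Hence $|\partial_1^2\log\Delta_j(\zeta^*)|\le2\omega nj$, and likewise for $\partial_2^2$. Evaluating \eqref{todaeq} at $\zeta^*$ gives
\[
M_{j+1}M_{j-1}\ge(1-2\omega)M_j^2\ge e^{-4\omega}M_j^2,
\]
which yields \eqref{ratio} for $j+1$. The lemma follows from \eqref{interior} with $j=m$. \qedhere
\end{enumerate}
\end{proof}

We also need a classical form of the two-constants theorem.

\begin{lemma}\label{prop small}
Let $\mathcal O\subset\CC^2$ be open and connected, let $K\subset\mathcal O$ be compact and let $\eta>0$. There is $\vartheta>0$ such that $\max_K|F|\le(\sup_E|F|)^\vartheta$ for every holomorphic function $F$ on $\mathcal O$ with $|F|\le1$ and every measurable set $E\subset K\cap\R^2$ of area at least $\eta$.
\end{lemma}

\begin{proof}
In one variable, let $E\subset[-1/2,1/2]$ be compact. The Green potential in the unit disc of the Lebesgue measure on $E$ is bounded above by an absolute constant, and it is at least $|E|/C$ on the disc of radius $1/2$. Comparing $-\log|F|$ with this potential by the maximum principle gives the estimate on that disc. By Fubini's theorem we can apply it in each variable in turn, which gives the estimate on a small polydisc containing a fixed fraction of $E$. A finite chain of polydiscs then reaches every point of $K$.
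\end{proof}

\subsection{Proof of Proposition \ref{propB}}

\begin{enumerate}[1),wide]
\item We first locate $U_n$ in phase space, by a trace argument of the kind used for density theorems since \cite{Lan67}. For $\zeta\in\R^2$ let
\[
(W_\zeta\psi)(t)=e^{in\zeta_2t}\psi(t-\zeta_1).
\]
This operator is unitary, with $W_\zeta^*XW_\zeta=X+\zeta_1$ and $W_\zeta^*YW_\zeta=Y+\zeta_2$. If $\psi\in U_n$ has norm one, then by Plancherel's theorem
\[
\frac n{2\pi}\,|\langle\psi,W_\zeta H_j\rangle|^2\,d\zeta
\]
is a probability measure on $\R^2$. Its first marginal has density $|\psi|^2*|H_j|^2$, and its second marginal has second moment $\norm{Y\psi}^2+\norm{YH_j}^2$. Recall that $\norm{XH_j}^2=\norm{YH_j}^2=(2j+1)/(2n)$. By \eqref{Un} and Chebyshev's inequality, there are $\delta_0>0$ and a compact rectangle $K\subset(0,L)\times\R$, independent of $n$ and $\psi$, such that $K$ has mass at least $\kappa/2$ for all $j<\delta_0n$.

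We can now fix the parameters. Take $R\in(0,\nu)$ such that, for all $\zeta\in K$, the closed disc with center $\zeta_1$ and radius $R$ lies in $\Omega$ and meets $\R$ inside $(0,L)$. Set
\[
\rho=\frac R{16},\qquad
\delta=\min\Big\{\delta_0,\frac{\rho^2}{256}\Big\},\qquad
m=\lfloor\delta n\rfloor,\qquad
\eta=\frac{\kappa^2}{3|K|},\qquad
D=\Big\lfloor\frac{\eta m}2\Big\rfloor .
\]
(The values of $\eta$ and $D$ in the proof of Proposition \ref{propA} are no longer used.)

Let $m\Theta(\zeta)$ be the squared Hilbert--Schmidt norm of the restriction of $\Pi_m$ to $W_\zeta^*U_n$. Then $0\le\Theta\le1$. Summing over $j<m$ and over an orthonormal basis of $U_n$ gives $\int_K\Theta\ge\pi\kappa^2$. In particular $\eta<1$, and the set $\{\zeta\in K\mid\Theta(\zeta)\ge3\eta\}$ has area at least $\kappa^2$. Cover $K$ by finitely many discs of radius $\rho$ centered in $K$. Along a subsequence, to which we now restrict $n$, there is a fixed center $\zeta^0$ such that
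\[
E_n=\{\zeta\in B(\rho)\cap\R^2\mid\Theta(\zeta^0+\zeta)\ge3\eta\}
\]
has area at least $1/C$.

\item We approximate $P_\nu$ near $\zeta^0$ by a differential operator. Since $\psi(\cdot+x)=e^{inxY}\psi$, the symbol of $P_\nu$ over $(0,L)$ is
\[
p_n(\zeta)=\int_0^Lk(\zeta_1,x)\,e^{-n(\nu-i\zeta_2)x}\,dx.
\]
It is holomorphic and bounded by $1/2$ on $\mathcal O=\Omega\times\{\operatorname{Im}\zeta_2>-\nu\}$. The Taylor coefficients $q_{jl}$ of $\zeta\mapsto p_n(\zeta^0+\zeta)$ thus satisfy $|q_{jl}|\le R^{-j-l}/2$. Let
\[
q(\zeta)=\sum_{j,l<D}q_{jl}\zeta_1^j\zeta_2^l,
\]
and define $Q$ and $\Delta_j$ by \eqref{Q}. By \eqref{band}, for $\zeta\in B(2\rho)$ and $j,l\le D$,
\begin{equation}\label{monomial}
\norm{\Pi_m(X+\zeta_1)^j(Y+\zeta_2)^l}\le\Big(2\rho+\sqrt{2(m+2D)/n}\Big)^{j+l}\le(R/4)^{j+l}.
\end{equation}
Summing, we obtain
\begin{equation}\label{contraction}
\norm{\Pi_mQ(\zeta)}\le1,\qquad|\Delta_j(\zeta)|\le1\qquad(\zeta\in B(2\rho),\ j\le m).
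\end{equation}

To estimate the error we use the following observation. Let $f$ be bounded by $M$ on $\R\cup\{|v|\le R\}$ and holomorphic in the disc, with Taylor coefficients $f_j$. Then
\[
\Big|f(v)-\sum_{j<D}f_jv^j\Big|\le3M(2/R)^D|v|^D\qquad(v\in\R).
\]
For $|v|\le R/2$ this is the estimate of the tail of the series, and for $|v|\ge R/2$ it is the triangle inequality.

We apply this first to $v\mapsto(\mathbf 1_{(0,L)}k)(\zeta^0_1+v,x)$, for each $x$. This writes $P_\nu$ as the sum over $j<D$ of $(X-\zeta_1^0)^j$ times the Fourier multiplier $\frac1{j!}\partial_1^jp_n(\zeta_1^0,Y)$, plus a remainder. We then apply it to the symbols of these multipliers, which are bounded by $R^{-j}$. For real $\zeta\in B(\rho)$ and $W=W_{\zeta^0+\zeta}$, the result is an identity between operators from $L^2(\R)$ to $\mathcal S'(\R)$:
\[
W^*P_\nu W-Q(\zeta)=(X+\zeta_1)^D\mathcal R+\sum_{j<D}(X+\zeta_1)^j(Y+\zeta_2)^D\mathcal R_j,
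\]
where $\norm{\mathcal R}\le C(2/R)^D$ and $\norm{\mathcal R_j}\le CR^{-j}(2/R)^D$. By \eqref{monomial},
\begin{equation}\label{approx}
\norm{\Pi_m\big(W^*P_\nu W-Q(\zeta)\big)}\le C2^{-D}\le\eps_n.
\end{equation}

\item We show that $\Delta_m$ is very small. Let $\zeta\in E_n$. The restriction of $\Pi_m$ to $W^*U_n$ has at most $m$ nonzero singular values. They are at most one, and their squares add up to at least $3\eta m$. So at least $2\eta m$ of them are greater than or equal to $\sqrt\eta$. On the span of the corresponding singular vectors we impose $2D\le\eta m$ linear conditions. This leaves a subspace of $W^*U_n$ of dimension at least $\eta m$ on which
\[
\norm{\Pi_m\psi}\ge\sqrt\eta\,\norm\psi,\qquad\Pi_{m+2D}\psi=\Pi_m\psi.
\]
By \eqref{band} we have $\Pi_mQ(\zeta)=\Pi_mQ(\zeta)\Pi_{m+2D}$. On this subspace, \eqref{Un} and \eqref{approx} therefore give
\[
\norm{\Pi_mQ(\zeta)\Pi_m\psi}=\norm{\Pi_mQ(\zeta)\psi}\le\eps_n\norm{\Pi_m\psi}.
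\]
Thus at least $\eta m$ singular values of the $m\times m$ matrix $\Pi_mQ(\zeta)\Pi_m$ are at most $\eps_n$. The others are at most one, by \eqref{contraction}. Hence $|\Delta_m|\le e^{-n^2/C}$ on $E_n$ for large $n$. Lemma \ref{prop small}, applied in the interior of $B(2\rho)$, gives
\[
\max_{B(\rho)}|\Delta_m|\le e^{-n^2/C}.
\]
Fix $\omega\in(0,1/4]$ with $\omega\delta\rho^2<1/C$, for this last constant $C$. The conclusion of Lemma \ref{toda} then fails, and therefore
\begin{equation}\label{Delta1}
\max_{B(\rho/2)}|\Delta_1|\le e^{-\omega n\rho^2/4}.
\end{equation}

\item We return from $\Delta_1$ to the symbol. The Gaussian integral
\[
\langle e^{vX}e^{v'Y}H_0,H_0\rangle=\exp\Big(\frac{v^2+v'^2}{4n}+\frac{ivv'}{2n}\Big)
\]
shows that $\Delta_1=e^{\mathcal D/n}q$, where $\mathcal D=\frac14(\partial_1^2+\partial_2^2)+\frac i2\partial_1\partial_2$. These polynomials have degree less than $2D$, so that
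\[
q=\sum_{j\le D}\frac{(-\mathcal D)^j\Delta_1}{n^j\,j!}.
\]
We use Cauchy's estimates on polydiscs of radius $\rho/8$. On $B(\rho/4)$, the $j$-th term is at most $\max_{B(\rho/2)}|\Delta_1|$ multiplied by
\[
\frac{(2j)!}{j!}\Big(\frac{64}{n\rho^2}\Big)^j\le\Big(\frac{128D}{n\rho^2}\Big)^j\le4^{-j}.
\]
By \eqref{Delta1}, we get $|q|\le\eps_n$ on $B(\rho/4)$. The Taylor remainder $p_n(\zeta^0+\cdot)-q$ is also exponentially small there. By Lemma \ref{prop small},
\begin{equation}\label{symbol}
|p_n|\le\eps_n\quad\text{on every compact subset of }\mathcal O.
\end{equation}

\item For $t\in[0,L]$, the Laplace transform $\hat k(t,z)=\int_0^Lk(t,x)e^{-zx}\,dx$ is bounded by one on $\{\operatorname{Re}z\ge0\}$. Let $\Gamma=\{e^{i\vartheta}\mid|\vartheta|\le\pi/4\}$. By \eqref{symbol}, we have $|\hat k(t,nz)|\le e^{-n/C}$ for $z\in\Gamma$ and large $n$, uniformly in $t$. If $\varpi$ is the harmonic measure of $\Gamma$ in the right half of the unit disc, the maximum principle gives
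\[
\log|\hat k(t,z)|\le-\frac nC\,\varpi(z/n)\qquad(\operatorname{Re}z>0,\ |z|<n).
\]
The function $\varpi$ vanishes on the vertical diameter. By reflection and Hopf's lemma, $n\varpi(z/n)$ converges to a positive multiple of $\operatorname{Re}z$. Letting $n\to+\infty$, we find $\ell_0>0$, independent of $t$, such that $|\hat k(t,z)|\le e^{-\ell_0\operatorname{Re}z}$ in the right half-plane. By the Paley--Wiener theorem, $k(t,x)=0$ for a.e. $x<\ell_0$. This holds for $t\in[0,L]$, hence for all $t\in\R$ by analyticity. Thus $\ell(k)>0$. \qed
\end{enumerate}

\section{Proof of the main results}\label{sec proof}

\begin{proof}[Proof of Theorem \ref{main}]
\begin{enumerate}[1),wide]
\item Assume that \eqref{syst} is null controllable in time $T$. Then $T\ge\Topt$ by Lemma \ref{necessary}. Suppose that $T<S-\theta_0$, and set
\[
L_0=T-T_1,\qquad L=T_2-\theta_0,\qquad k(t,x)=g(T-t,\theta_0+x).
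\]
We have $0\le L_0<L\le T$. By Lemma \ref{kernel}, $k$ is analytic in time and $\ell(k)=0$.

Given $\alpha_0\in C_c^\infty(L_0,L)$, we apply Lemma \ref{necessary} to $h^0(\sigma)=\alpha_0(T-\sigma)$ and set $\alpha(t)=h(T-t)$. Then $\alpha=\alpha_0$ on $(L_0,L)$. Since $g(\cdot,\theta)=0$ for $\theta<\theta_0$, the identity \eqref{nc} with $s=T-\theta_0-\tau$ is exactly \eqref{volt}. This contradicts Theorem \ref{thm volt} and proves (i).

\item For (ii) we construct a feedback law for which $h=0$ on $(T_1,+\infty)$. This is what the backstepping method of \cite{CVKB13,CHOS21} achieves. We give a direct argument because our coefficients are only bounded.

Fix $t_0\ge0$ and let $r_0=t_0+T_1$. On the triangle $r_0-S\le s\le r\le r_0$, we solve
\[
v_1(r,s)=\int_s^r(\gamma v_2)(r,s')\,ds',\qquad
v_2(r,s)=\beta(r_0,s)+\int_r^{r_0}(\beta v_1)(r',s)\,dr'
\]
by successive approximations. The solution is measurable in $(t_0,r,s)$ and bounded, locally uniformly in $t_0$. By \eqref{null},
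\[
\partial_s(v_1\hat y_1)+\partial_r(v_2\hat y_2)=0.
\]
We integrate this over the part of $\Sigma$ where $t\ge t_0$ and $r\le r_0$. There is no contribution from $r=s$, where $v_1=\hat y_2=0$. The side $r=r_0$ contributes $\int(\beta\hat y_2)(r_0,s)\,ds=h(r_0)-u(t_0)$. Hence, for a.e. $t_0$,
\[
h(t_0+T_1)=u(t_0)+\sum_{i=1}^2\int_0^1\phi_i'(\xi)\,v_i\big(t_0+\phi_1(\xi),t_0-\phi_2(\xi)\big)\,y_i(t_0,\xi)\,d\xi.
\]
Setting the right-hand side equal to zero defines a feedback law \eqref{feedback} with the desired property.

Now let $T$ satisfy \eqref{time}. At a point with $t>T$ we have $r>T_1$ and $s>T-T_2\ge\max\{0,T_1-\theta_0\}$. Only values $\sigma\ge s+\theta_0>T_1$ contribute to \eqref{repr}, so $y_2=0$ for $t>T$. The first identity in \eqref{side} then gives $y_1=0$ for $t>T$. By continuity, $y(T,\cdot)=0$. \qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{smooth}]
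\begin{enumerate}[1),wide]
\item Let $f(x)=e^{-1/x}$ for $x>0$ and $f(x)=0$ for $x\le0$. With $N=T_0/(T_0-T_1)>1$, we define
\begin{equation}\label{example}
\begin{aligned}
\gamma(r,s)&=f(r-s)+Nf\big(T_0-s-N(T_0-r)\big),\\
c(t,x)&=\Big(1-\frac{\lambda_2(x)}{\lambda_1(x)}\Big)\,\gamma\big(t+\phi_1(x),t-\phi_2(x)\big).
\end{aligned}
\end{equation}
This $c$ has the stated sign and regularity. (The choice $f(x)=e^{-1/x^p}$, $p>0$, works equally well and gives the Gevrey order $1+1/p$.)

Since $b=0$, we have $\hat y_1(r,s)=h(r)$ and $G(r,s,\sigma)=\gamma(\sigma,s)$. The function $h$ is determined by $y_1^0$ on $(0,T_1)$, and it is free afterwards because $h(t+T_1)=u(t)$. Set $\alpha(t)=h(T_0-t)$. For $\tau=T_0-s\in(0,T_0)$,
\begin{equation}\label{selfsim}
\begin{aligned}
\int_s^{T_0}\gamma(\sigma,s)h(\sigma)\,d\sigma
&=\int_0^\tau\big(f(\tau-t)+Nf(\tau-Nt)\big)\alpha(t)\,dt\\
&=\int_0^\tau f(\tau-t)\big(\alpha(t)+\alpha(t/N)\big)\,dt.
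\end{aligned}
\end{equation}

\item The initial datum prescribes $\alpha$ on $(T_0-T_1,T_0)=(T_0/N,T_0)$. We extend it to $(0,T_0)$ by the rule $\alpha(t/N)=-\alpha(t)$. The extension is square integrable because $\sum_jN^{-j}<+\infty$. We also take $h=0$ after $T_0$. The control thus repeats the initial signal infinitely many times, faster and faster, with alternating signs.

For $t>T_0$ we have $r>T_0$, so that $y_1=0$. We also have $s>0$, so that $y_2=0$ by \eqref{repr} and \eqref{selfsim}. The system is therefore null controllable in every time $T\ge T_0$.

\item Suppose that it is null controllable in some time $T<T_0$. Apply Lemma \ref{necessary} with $h^0=1$, and extend $h$ by zero after $T$. Then \eqref{selfsim} vanishes for $0<\tau<\bar\tau=T_0-T+T_2$. By the Titchmarsh theorem, $\alpha(t)=-\alpha(t/N)$ a.e. on $(0,\bar\tau)$. Since $\alpha=0$ on $(0,T_0-T)$, iteration gives $\alpha=0$ on $(0,\bar\tau)$. In other words, $h=0$ on $(T-T_2,T_0)$. This contradicts $h^0=1$, because $T-T_2<\Tunif-T_2=T_1$. \qedhere
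\end{enumerate}
\end{proof}

\section{Open problems}\label{sec open}

Theorems \ref{main} and \ref{smooth} leave out couplings that are quasi-analytic, but not analytic, in time. The construction \eqref{example} is unavailable there, and so are the exponential approximations of Section \ref{sec volt}. We do not know whether \eqref{time} remains necessary.

One may also let the speeds depend analytically on time. The translations $\varphi(t+x)$ in $P_0$ are then replaced by nonlinear changes of variable. These do not preserve the spaces $V_n$, so the dimension count of Proposition \ref{propA} would have to be done differently.

\end{document}
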